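# ORDER 3/2 IS THE LIMIT OF STRONG STATIONARITY FOR A DAMAGE MODEL WITH SOBOLEV VISCOSITY: A COUNTEREXAMPLE WITH A SMOOTH LOAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the strong stationarity theory of Betz for a viscous two-field damage model extends when the viscosity is $\nu(\kappa-\Delta)^s$, with zero exterior values, on a bounded Lipschitz domain of dimension at least two. For $0\le s<3/2$ the theory carries over, thanks to known truncation theorems. For every $s>3/2$ we construct a $C^\infty$ load at which it breaks down, although strict complementarity holds at all times. At this load, the control-to-state map has no directional derivative, not even in the sense of distributions, in any direction outside a closed subspace of infinite codimension. The same load is the unique global minimizer of a tracking problem whose strong stationarity system, written with critical cones, has no solution. As a special case, the solution map of the obstacle problem for a clamped plate is not directionally differentiable at some $C^\infty$ load. The value $s=3/2$ itself is not treated.

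**Key words.** strong stationarity, directional differentiability, viscous damage evolution, higher order obstacle problems, polyhedricity, counterexample

**AMS subject classifications.** 34G25, 49J40, 49K20, 49K40

## 1. Introduction.

This paper determines a limit of validity of strong stationarity for the optimal control problem

$$
\text{(P)}\qquad
\begin{aligned}
&\min_{\ell\in L^2(0,T;L^2(\Omega))}\ J(d,\varphi,\ell)\\
&\quad\text{s.t.}\quad
\begin{cases}
\partial R(\dot d(t))+\mathcal V\dot d(t)\ni\beta(\varphi(t)-d(t)),\quad d(0)=0,\\
-\alpha\Delta\varphi(t)+\beta\varphi(t)=\beta d(t)+\ell(t)\quad\text{a.e. in }(0,T).
\end{cases}
\end{aligned}
$$

Here $R(v)=r\int_\Omega v\,dx$ if $v\ge0$ and $R(v)=\infty$ otherwise, and $\mathcal V=\nu(\kappa-\Delta)^s$ acts on a Sobolev space $Y$ of order $s$; see Assumption 2.1. For $s=0$ this is the two-field damage model of Betz [1, sect. 4]. She rewrites the evolution as an ODE whose nonlinearity $\mathcal F$ is the solution operator of an elliptic variational inequality (VI), and this step works in every Hilbert space. Her optimality conditions also require $\mathcal F$ to be directionally differentiable. For the damage dissipation she verifies this in $L^2(\Omega)$ and $H^1(\Omega)$ [1, Example A.1], and a later paper treats $H_0^1$-viscosity in the presence of fatigue [2]. We ask how large $s$ may be. In three dimensions, for instance, $Y$ embeds into the continuous functions only if $s>3/2$.

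The classical route to strong stationarity is due to Mignot [12] and Haraux [8]. It rests on polyhedricity, which holds for sets with pointwise bounds in suitable vector lattices [18]. Non-polyhedric sets are known in dual Sobolev spaces [6], and polyhedricity of unilateral constraints in $H_0^2$ was investigated by Rao and Sokołowski [15]. However, a lack of polyhedricity does not rule out differentiability: the derivative may simply acquire a curvature term [3, 5, 9]. Projections without directional derivatives were constructed by Kruskal [10] and Shapiro [16], who designed the convex set for this purpose. In (P) the set is prescribed, being the cone of nonnegative functions, and only the load can be chosen. We know of no published example of nondifferentiability for this cone at a smooth load.

The results are arranged as follows. In section 2 we record that the theory of [1] remains true for $s<3/2$. This combines known arguments, and it shows that the restriction $s>3/2$ in our examples cannot be replaced by $s>s_0$ with a smaller $s_0$.

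In section 3 we construct, for each $s>3/2$, a smooth load $\bar\ell$. Its reaction has a part that lives on a hyperplane, in the gaps of a Cantor set of positive measure. Strict complementarity holds, so a polyhedric theory would predict Gâteaux differentiability.

Section 4 contains the first main result, Theorem 4.3. Along one sequence of step sizes, the difference quotients at $\bar\ell$ converge to a linear operator. Along another, their normal derivatives are forced to vanish on the Cantor set. Hence a directional derivative can exist only for directions in a closed subspace of infinite codimension. Corollary 4.4 covers the elliptic problem, including the clamped plate.

Section 5 contains the second main result, Theorem 5.2. The load $\bar\ell$ is the unique global minimizer for a tracking objective of the form used in [1], but it is not strongly stationary in the sense of Definition 2.2. The layer potentials that make the load smooth are constructed in Appendix A.

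**Notation.** We write $x=(x',x_N)\in\mathbb R^{N-1}\times\mathbb R$ and $v^\pm=\max(\pm v,0)$. The $L^2(\Omega)$ scalar product is $(\cdot,\cdot)$, dual pairings are $\langle\cdot,\cdot\rangle$, and a dot denotes the time derivative. The Fourier variable is $k$, and $\langle k\rangle=(1+|k|^2)^{1/2}$. We set $H^\infty=\bigcap_jH^j(\mathbb R^N)$ and $\mathcal E=C^\infty([0,T];H^\infty)$. We fix a smooth nonincreasing function $\theta$ with $\theta=1$ on $(-\infty,1]$ and $\theta=0$ on $[2,\infty)$. The constant $C$ may change from line to line.

## 2. Strong stationarity for viscosities of order below 3/2.

*Assumption* 2.1. The following holds throughout.

1. $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain, $T,\alpha,\beta,r,\nu>0$, and $\kappa,s\ge0$.
2. $Y=\{v\in H^s(\mathbb R^N):v=0\text{ a.e. outside }\Omega\}$. We denote by $P$ the Fourier multiplier with symbol $\mathsf p(k)=\nu(\kappa+|k|^2)^s$, and $\langle\mathcal Vv,h\rangle=\langle Pv,h\rangle$ for $v,h\in Y$.
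3. $J$ is continuously Fréchet differentiable on $L^2(0,T;L^2(\Omega)\times H^1(\Omega)\times L^2(\Omega))$.

We give $Y$ the norm $\|v\|_Y=\langle\mathcal Vv,v\rangle^{1/2}$, which is equivalent to the $H^s$-norm because $\Omega$ is bounded. The embeddings $Y\hookrightarrow L^2(\Omega)\hookrightarrow Y^*$ are dense. Let $K=\{v\in Y:v\ge0\}$ and

$$\mathcal F(\omega)=\operatorname*{arg\,min}_{v\in K}\ \tfrac12\|v\|_Y^2-\langle\omega-r,v\rangle,\qquad\omega\in Y^*.$$

The map $\mathcal F:Y^*\to Y$ is $1$-Lipschitz, and $u=\mathcal F(\omega)$ is characterized by

$$u\in K,\qquad\mu:=\mathcal Vu+r-\omega\ge0,\qquad\langle\mu,u\rangle=0.\tag{2.1}$$

We call $\mu$ the *reaction*. The *critical cone* is $\mathcal K(\omega)=\overline{\mathbb R^+(K-u)}\cap\mu^\perp$.

Let $A=-\alpha\Delta+\beta:H^1(\Omega)\to H^1(\Omega)^*$, with natural boundary conditions. The state system of (P) reads

$$\dot d=\mathcal F(\beta(\varphi-d)),\quad d(0)=0,\qquad A\varphi=\beta d+\ell.\tag{2.2}$$

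By [1, Thm. 3.7.1], it has a unique solution $S(\ell)=(d,\varphi)\in H^1(0,T;Y)\times L^2(0,T;H^1(\Omega))$ for each $\ell\in L^2(0,T;H^1(\Omega)^*)$. If $\tilde d,\tilde\varphi,\tilde\ell$ are the differences of two solutions and of their loads, Gronwall's inequality gives, for a.a. $t$,

$$\|\tilde d(t)\|_Y+\|\partial_t\tilde d(t)\|_Y+\|\tilde\varphi(t)\|_{H^1(\Omega)}\le C\big(\|\tilde\ell(t)\|_{H^1(\Omega)^*}+\|\tilde\ell\|_{L^2(0,T;H^1(\Omega)^*)}\big).\tag{2.3}$$

**Definition 2.2** (strong stationarity). Let $(\bar d,\bar\varphi)=S(\bar\ell)$ and $\bar\omega=\beta(\bar\varphi-\bar d)$. We call $\bar\ell$ *strongly stationary* if there are $\xi\in H^1(0,T;Y^*)$, $w\in L^2(0,T;H^1(\Omega))$, and $\lambda\in L^2(0,T;Y)$ with

$$-\dot\xi+\beta\lambda-\beta w=\partial_dJ,\qquad\xi(T)=0,\tag{2.4a}$$

$$-\beta\lambda+Aw=\partial_\varphi J,\tag{2.4b}$$

$$\lambda(t)\in\mathcal K(\bar\omega(t)),\quad\langle\xi(t)-\mathcal V\lambda(t),h\rangle\ge0\quad\forall h\in\mathcal K(\bar\omega(t)),\quad\text{a.e. in }(0,T),\tag{2.4c}$$

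$$w+\partial_\ell J=0.\tag{2.4d}$$

The derivatives of $J$ are taken at $(\bar d,\bar\varphi,\bar\ell)$.

For $s=0$ this is exactly the system [1, (4.19)]. It contains no derivative of $\mathcal F$, so it makes sense for every $s$.

**Proposition 2.3.** *Let $0\le s<3/2$. Then $\mathcal F$ and $S$ are directionally differentiable everywhere, and every local minimizer of* (P) *is strongly stationary.*

*Proof.* (1) For these $s$ one has $\|v^\pm\|_{H^s(\mathbb R^N)}\le C\|v\|_{H^s(\mathbb R^N)}$. This is elementary for $s\le1$, and it is due to Bourdaud and Meyer [4] and Oswald [14] for $1<s<3/2$; see [13, sect. 1].

We apply the usual lattice argument [12, 18]. Let $u,\mu$ satisfy (2.1), let $h\in\mathcal K(\omega)$, and choose $h_j\in\mathbb R^+(K-u)$ with $h_j\to h$. Since $0\le h_j^-\le C_ju$, we have $\langle\mu,h_j^-\rangle=0$. The sequence $h_j^-$ is bounded in $Y$ and converges in $L^2$, so $h_j^-\rightharpoonup h^-$. Hence $\langle\mu,h^+\rangle=\langle\mu,h^-\rangle=0$. The functions $h^+-h_j^-$ thus lie in the convex set $\mathbb R^+(K-u)\cap\mu^\perp$ and converge weakly to $h$. This set is therefore dense in $\mathcal K(\omega)$, that is, $K$ is polyhedric.

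By [8, Thm. 2], the derivative $\mathcal F'(\omega;\rho)$ exists and minimizes $\frac12\|q\|_Y^2-\langle\rho,q\rangle$ over $\mathcal K(\omega)$. By [1, Thm. 3.7.2], $S$ is directionally differentiable, and $(\delta d,\delta\varphi)=S'(\bar\ell;\delta\ell)$ solves

$$\dot{\delta d}=\mathcal F'(\bar\omega;\beta(\delta\varphi-\delta d)),\qquad\delta d(0)=0,\tag{2.5}$$

together with $A\delta\varphi=\beta\delta d+\delta\ell$.

(2) We follow the density argument of [1, 11]. At a local minimizer, $\partial_dJ\,\delta d+\partial_\varphi J\,\delta\varphi+\partial_\ell J\,\delta\ell\ge0$. By (2.3), $w:=-\partial_\ell J$ belongs to $L^2(0,T;H^1(\Omega))$, and the inequality extends to all $\delta\ell\in L^2(0,T;H^1(\Omega)^*)$. Thus

$$\int_0^T(\partial_dJ+\beta w,\delta d)+\langle\partial_\varphi J-Aw,\delta\varphi\rangle\,dt\ge0\tag{2.6}$$

for every $\delta\varphi\in L^2(0,T;H^1(\Omega))$, with $\delta d$ given by (2.5).

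The solution of (2.5) depends Lipschitz continuously on $\delta\varphi\in L^2(0,T;Y^*)$. Using $\pm\delta\varphi$, we see that the second term in (2.6) is bounded in that norm. Hence $\partial_\varphi J-Aw=-\beta\lambda$ for some $\lambda\in L^2(0,T;Y)$, and (2.6) extends to all $\delta\varphi\in L^2(0,T;Y^*)$. Define $\xi$ by (2.4a).

For $\rho\in L^2(0,T;Y^*)$, insert $\delta d(t)=\int_0^t\mathcal F'(\bar\omega;\rho)$ and $\delta\varphi=\delta d+\rho/\beta$. Integration by parts and localization in time give

$$\langle\xi(t),\mathcal F'(\bar\omega(t);\rho)\rangle\ge\langle\rho,\lambda(t)\rangle\quad\forall\rho\in Y^*,\quad\text{a.e. in }(0,T).\tag{2.7}$$

For $\rho$ in the polar cone of $\mathcal K(\bar\omega(t))$ the derivative vanishes, so $\lambda(t)\in\mathcal K(\bar\omega(t))$. For $\rho=\mathcal Vh$ with $h\in\mathcal K(\bar\omega(t))$ it equals $h$. This proves (2.4c). ∎

## 3. Construction of a smooth load.

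From now on $s>3/2$. We put $n=\lceil s\rceil$ and $\vartheta=\min(s-\frac32,\frac12)$. We will use the embeddings

$$H^{s'}(\mathbb R^N)\hookrightarrow L^2(\mathbb R^{N-1};C_b^1(\mathbb R))\quad(s'>\tfrac32),\qquad H^s(\mathbb R^N)\hookrightarrow L^2(\mathbb R^{N-1};C^{1,\vartheta}_b(\mathbb R)).\tag{3.1}$$

The traces $\gamma_0v=v(\cdot,0)$ and $\gamma_1v=\partial_Nv(\cdot,0)$ are bounded from $Y$ to $H^1(\mathbb R^{N-1})$ and $L^2(\mathbb R^{N-1})$, respectively. For a function $m$ on $\mathbb R^{N-1}$, we denote by $m_\Gamma$ the surface measure $v\mapsto\int m\,\gamma_0v\,dx'$.

After a translation, the closure of a cube $Q=(-L,L)^N$ lies in $\Omega$. Let $Q'=(-L,L)^{N-1}$ and $\Gamma=Q'\times\{0\}$. Choose a compact, nowhere dense set $\Sigma_1\subset(-L,L)$ of positive measure, and put

$$\Sigma=\Sigma_1^{N-1},\qquad O=Q'\setminus\Sigma.$$

An $H^1$-function is continuous along almost every line in the $x_1$-direction. Therefore

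$$v\in Y,\quad\gamma_0v=0\text{ a.e. in }O\quad\Longrightarrow\quad\gamma_0v=0\text{ a.e. in }Q'.\tag{3.2}$$

We fix smooth functions $a,a_0:\mathbb R^{N-1}\to[0,1]$ and $\zeta:\mathbb R\to[0,1]$ with

$$\{a>0\}=O,\qquad\{a_0>0\}=Q',\qquad\{\zeta>0\}=(-L,L),\qquad\zeta=1\text{ on }[-L/2,L/2].$$

On $\mathbb R^N$, let $G=\beta(\beta-\alpha\Delta)^{-1}$ and $B=\beta(I-G)$.

A reaction concentrated on $\Gamma$ is compatible with a smooth load only if the state carries a matching singularity. The next lemma supplies it.

**Lemma 3.1.** *There are $m\in C^\infty(\mathbb R^{N-1})$ and $d_1\in C^\infty([0,T];H^{s+1}(\mathbb R^N)\cap C^2_b(\mathbb R^N))$ with the following properties.*

1. *$m=0$ outside $O$, and $0<m\le\exp(-(2/a)^{n+2})\le a$ in $O$.*
2. *$d_1(0)=0$, $d_1(t)$ is supported in $\overline{Q'}\times[-L/2,L/2]$, and $|\dot d_1(t,x)|\le\frac12a(x')x_N^2$.*
3. *$P\dot d_1+Bd_1-m_\Gamma\in\mathcal E$.*

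The proof is given in Appendix A.

We next choose the two sequences of step sizes. For $\sigma>0$ let

$$\varpi(\sigma)=\sup\Big\{\|\gamma_0q\|_{L^1(\Sigma)}:\ \|q\|_Y\le1,\ \int m|\gamma_0q|\,dx'\le\sigma\Big\}.$$

The map $\gamma_0:Y\to L^1(Q')$ is compact, so (3.2) implies $\varpi(\sigma)\to0$ as $\sigma\searrow0$. Starting from $\varepsilon_1=1/2$, we recursively choose

$$\sigma_i\in(0,\varepsilon_i)\ \text{ with }\ \varpi(\sigma_i)\le\varepsilon_i^2,\qquad\varepsilon_{i+1}=\tfrac12\sigma_i\varepsilon_i^2,\qquad\tau_i=\varepsilon_ie^{-1/\varepsilon_i}.\tag{3.3}$$

Define the even staircase function

$$b(z)=\sum_{i\ge1}e^{-1/\varepsilon_i}\big(1-\theta(2|z|/\varepsilon_i)\big).$$

Since $\varepsilon_{i+1}\le\varepsilon_i/2$, the series converges uniformly with all its derivatives. Thus $b$ is smooth, and it vanishes only at $0$. Using $e^{-1/\varepsilon}\le\varepsilon$ for the second inequality, we obtain

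$$b(z)\ge\tau_i/\varepsilon_i\quad\text{if }|z|\ge\varepsilon_i,\qquad\quad b(\pm\varepsilon_i/2)\le2\varepsilon_{i+1}=\sigma_i\varepsilon_i^2.\tag{3.4}$$

Our damage variable and its rate are

$$\bar d(t,x)=t\,\zeta(x_N)\big(a(x')x_N^2+a_0(x')b(x_N)\big)+d_1(t,x),\qquad u=\partial_t\bar d.$$

By Lemma 3.1, $u(t)\in H^{s+1}\cap C^2$ and $\{u(t)>0\}=Q\setminus\Gamma$. Moreover,

$$u\ge\zeta(x_N)\big(\tfrac12ax_N^2+a_0b(x_N)\big)\ \text{ on }\mathbb R^N,\qquad u\le b(x_N)\ \text{ on }\Sigma\times\mathbb R.\tag{3.5}$$

In particular, $c(t,x'):=\partial_N^2u(t,x',0)\ge a(x')$. We set $W=m/c$ in $O$ and $W=0$ elsewhere, so that $0\le W\le1$.

**Lemma 3.2** (the load). *There are $\bar\ell,\mu_1\in C^\infty([0,T]\times\overline\Omega)$ and a function $\bar\varphi$ such that $S(\bar\ell)=(\bar d,\bar\varphi)$. For every $t\in[0,T]$, the function $\bar\omega(t)=\beta(\bar\varphi-\bar d)(t)$ satisfies $\mathcal F(\bar\omega(t))=u(t)$, with reaction*

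$$\mu(t)=m_\Gamma+\mu_1(t),\qquad\mu_1=0\text{ in }\overline Q,\qquad\mu_1>0\text{ in }\Omega\setminus\overline Q.$$

*Moreover, $\bar\omega(0)\in C^\infty(\overline\Omega)$.*

*Proof.* Since $\bar d-d_1\in\mathcal E$, Lemma 3.1 gives

$$e:=Pu+B\bar d-m_\Gamma\in\mathcal E.\tag{3.6}$$

The function $f=\beta G\bar d+e+r$ is bounded, and it is smooth in $(t,x)$ for $x\notin\overline Q$. Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline Q$. Fix also $\psi\ge0$ with $1-\psi\in C_c^\infty(\Omega)$ and $\{\psi=0\}=\overline Q$. Put

$$\mu_1=\psi+(1-\chi)(f+\sup|f|),\qquad\bar\varphi=\frac{f-\mu_1}\beta,\qquad\bar\ell=\frac1\beta(\beta-\alpha\Delta)(e+r-\mu_1).$$

Then $\mu_1$ and $\bar\ell$ are smooth, $\mu_1$ has the stated signs, and $(\beta-\alpha\Delta)\bar\varphi=\beta\bar d+\bar\ell$. Since $\bar\varphi$ is constant near $\partial\Omega$, this identity also holds in $H^1(\Omega)^*$.

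Further, $\bar\omega=e-B\bar d+r-\mu_1$, which is smooth at $t=0$ because $\bar d(0)=0$. By (3.6), $\mathcal Vu+r-\bar\omega=m_\Gamma+\mu_1$. This measure is nonnegative, and $u$ vanishes on its support. Hence (2.1) holds. ∎

Thus the support of the reaction is the whole contact set. The next lemma shows that the critical cone is a linear space, so strict complementarity holds in both of its usual senses. Let

$$Y_0=\{v\in Y:v=0\text{ a.e. outside }Q,\ \gamma_0v=0\},\qquad\mathcal D_0=Y_0\cap C_c^\infty(Q).$$

**Lemma 3.3** (strict complementarity). *The space $\mathcal D_0$ is dense in $Y_0$, and $\mathcal K(\bar\omega(t))=Y_0$ for all $t\in[0,T]$.*

*Proof.* Dilations show that the functions in $Y_0$ with compact support in $Q$ are dense in $Y_0$. Let $v$ be such a function, and let $v_j$ be its mollifications. Then $\gamma_0v_j\to0$ in $H^{s-1/2}$. Let $E$ be the standard right inverse of $\gamma_0$, which is bounded from $H^{s'-1/2}$ to $H^{s'}$ for all $s'>1/2$. If $\chi_0\in C_c^\infty(Q)$ equals $1$ near $\operatorname{supp}v$, then $v_j-\chi_0E\gamma_0v_j$ lies in $\mathcal D_0$ for large $j$ and converges to $v$.

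Every $h\in\mathcal K(\bar\omega(t))$ is nonnegative outside $Q$ and has $\gamma_0h\ge0$. Hence $\langle\mu(t),h\rangle=0$ and (3.2) give $h\in Y_0$.

Conversely, let $h\in\mathcal D_0$, and let $0\le\chi_0\in C_c^\infty(Q)$ equal $1$ on $\operatorname{supp}h$. For $\eta>0$, the function $h+\eta\chi_0$ is nonnegative outside a compact subset of $\{u(t)>0\}$, so it belongs to $\mathbb R^+(K-u(t))$. Letting $\eta\searrow0$ gives $h\in\mathcal K(\bar\omega(t))$. Density completes the proof. ∎

## 4. Failure of directional differentiability.

For $t\in[0,T]$, $\tau>0$, and $\rho\in Y^*$, write

$$\mathcal F_\tau(t,\rho)=\frac{\mathcal F(\bar\omega(t)+\tau\rho)-u(t)}\tau.$$

By the definition of $\mathcal F$, this quotient minimizes

$$I_\tau(q)=\tfrac12\|q\|_Y^2-\langle\rho,q\rangle+\tfrac1\tau\langle\mu(t),q\rangle\quad\text{subject to}\quad u(t)+\tau q\ge0.\tag{4.1}$$

Admissible functions are nonnegative on $\Gamma$ and outside $Q$. Lipschitz continuity of $\mathcal F$ and comparison with $0$ show that $q=\mathcal F_\tau(t,\rho)$ satisfies

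$$\|q\|_Y\le\|\rho\|_{Y^*},\qquad0\le\int m|\gamma_0q|\,dx'\le\langle\mu(t),q\rangle\le\tau\|\rho\|_{Y^*}^2.\tag{4.2}$$

Let $D(t)\rho$ be the minimizer over $Y_0$ of

$$I(q)=\tfrac12\|q\|_Y^2-\langle\rho,q\rangle+\tfrac12\int W(t)(\gamma_1q)^2\,dx'.$$

The operator $D(t):Y^*\to Y_0$ is linear, with norm at most $1$. It is onto, because

$$D(t)\big(\mathcal Vh+\gamma_1^*(W(t)\gamma_1h)\big)=h\quad\forall h\in Y_0.\tag{4.3}$$

**Lemma 4.1** (the steps $\tau_i$). *For all $t\in[0,T]$ and $\rho\in Y^*$, we have $\mathcal F_{\tau_i}(t,\rho)\to D(t)\rho$ in $Y$.*

*Proof.* We suppress $t$ and write $q_i=\mathcal F_{\tau_i}(t,\rho)$. By (4.2), it suffices to treat a subsequence with $q_i\rightharpoonup q$. The limit lies in the critical cone by (4.2), so $q\in Y_0$.

(1) *Lower bound.* The embedding $Y\hookrightarrow H^{s'}$ is compact for $3/2<s'<s$. By (3.1), we may therefore assume that $q_i(x',\cdot)\to q(x',\cdot)$ in $C_b^1(\mathbb R)$ for a.a. $x'$. For a.a. $x'\in O$ and all $y\in\mathbb R$, the constraint in (4.1) at $x_N=\tau_iy$ gives

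$$\frac{q_i(x',0)}{\tau_i}\ge-\frac{u(x',\tau_iy)}{\tau_i^2}-\frac{q_i(x',\tau_iy)-q_i(x',0)}{\tau_i}\ \longrightarrow\ -\frac c2y^2-y\,\gamma_1q(x').$$

We take $y=-\gamma_1q(x')/c$ and apply Fatou's lemma. This yields

$$\liminf_{i\to\infty}\frac{\langle\mu,q_i\rangle}{\tau_i}\ge\frac12\int W(\gamma_1q)^2\,dx'.\tag{4.4}$$

(2) *Upper bound.* Let $h\in\mathcal D_0$ and $p=\gamma_1h$. To become admissible on the line through $x'$, the function $h$ must be lifted by

$$l_i(x')=\max_{x_N}\big(-h(x)-u(x)/\tau_i\big)^+.$$

We have $|h|\le C|x_N|$. By (3.5), $u\ge c_h(ax_N^2+b(x_N))$ on $\operatorname{supp}h$ for some $c_h>0$. In view of (3.4), for large $i$ the expression $-h-u/\tau_i$ can be positive only if $|x_N|\le\varepsilon_i$ and $a|x_N|\le C\tau_i$. Therefore

$$l_i\le C_h\min(\varepsilon_i,\tau_i/a).\tag{4.5}$$

Put $\varrho_i=\varepsilon_i^{1/(n+2)}$ and

$$g_i=\varepsilon_i\,\theta(a/\varrho_i)+\frac{2\tau_i}{a+\varrho_i}.$$

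These smooth functions satisfy

$$g_i\ge\min(\varepsilon_i,\tau_i/a),\qquad\|g_i\|_{C^n}\le C\big(\varepsilon_i\varrho_i^{-n}+\tau_i\varrho_i^{-n-1}\big)\le C\varrho_i,\qquad mg_i\le3\tau_i.\tag{4.6}$$

The first estimate follows by distinguishing $a\le\varrho_i$ from $a>\varrho_i$. For the last one, Lemma 3.1 gives $m\le a$ everywhere and $m\le e^{-1/\varepsilon_i}$ where $a\le2\varrho_i$.

Now fix $\eta>0$. The set $\{a\ge\eta\}$ is compact in $O$. On this set only $|x_N|\le C\tau_i/\eta$ contributes to $l_i$, and there Taylor's formula gives, uniformly,

$$-h-\frac u{\tau_i}=-px_N-\frac{cx_N^2}{2\tau_i}+o(\tau_i)\le\tau_i\frac{p^2}{2c}+o(\tau_i).\tag{4.7}$$

Choose $0\le g\in C_c^\infty(O)$ with $g\ge p^2/(2c)+\eta$ on $\{a\ge\eta\}$ and $g\le p^2/(2c)+2\eta$ on $O$. Choose $\chi_0\in C_c^\infty(Q)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $\operatorname{supp}h$. Define

$$h_i=h+\big(\tau_ig+C_h\theta(a/\eta)g_i\big)\chi_0.$$

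For large $i$ the bracket is at least $l_i$. This follows from (4.7) where $a\ge\eta$, and from (4.5)–(4.6) where $a\le\eta$. Hence $u+\tau_ih_i\ge0$. By (4.6), $h_i\to h$ in $Y$ and

$$\frac{\langle\mu,h_i\rangle}{\tau_i}\le\frac12\int Wp^2\,dx'+2\eta\int m\,dx'+3C_h\,|\{0<a\le2\eta\}|.$$

We use $I_{\tau_i}(q_i)\le I_{\tau_i}(h_i)$, let $i\to\infty$, and then let $\eta\searrow0$. This gives $\limsup_iI_{\tau_i}(q_i)\le I(h)$.

(3) Since $I$ is continuous and $\mathcal D_0$ is dense in $Y_0$, steps (1) and (2) imply

$$I(q)\le\liminf_iI_{\tau_i}(q_i)\le\limsup_iI_{\tau_i}(q_i)\le\min_{Y_0}I.$$

Thus $q=D(t)\rho$ and the energies converge. Together with (4.4), this gives $\limsup_i\|q_i\|_Y\le\|q\|_Y$, so the convergence is strong. ∎

**Lemma 4.2** (the steps $\sigma_i$). *There is $C>0$ such that, for all $i$, $t$, and $\rho$,*

$$\|\gamma_1\mathcal F_{\sigma_i}(t,\rho)\|_{L^1(\Sigma)}\le C(1+\|\rho\|_{Y^*}^2)\,\varepsilon_i^\vartheta.$$

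*Proof.* Let $q=\mathcal F_{\sigma_i}(t,\rho)$ and $M=1+\|\rho\|_{Y^*}^2$. By (4.2), $q/M$ is admissible in the definition of $\varpi(\sigma_i)$. Hence $\|\gamma_0q\|_{L^1(\Sigma)}\le M\varepsilon_i^2$.

For a.a. $x'\in\Sigma$, the constraint in (4.1), together with (3.4) and (3.5), gives $q(x',\pm\varepsilon_i/2)\ge-\varepsilon_i^2$. Expanding both inequalities at $x_N=0$, we find

$$\frac{\varepsilon_i}2|\gamma_1q(x')|\le\varepsilon_i^2+|\gamma_0q(x')|+\varepsilon_i^{1+\vartheta}\|q(x',\cdot)\|_{C_b^{1,\vartheta}}.$$

It remains to integrate over $\Sigma$ and to use (3.1) and (4.2). ∎

We can now prove the first main result.

**Theorem 4.3** (nondifferentiability at a smooth load). *Let Assumption* 2.1 *hold with $s>3/2$, and let $\bar\ell\in C^\infty([0,T]\times\overline\Omega)$ be the load from Lemma* 3.2. *There is a closed subspace $\mathcal N\subset L^2(0,T;L^2(\Omega))$ of infinite codimension with the following property. If $\delta\ell\in L^2(0,T;L^2(\Omega))\setminus\mathcal N$ and $d_\tau$ is the first component of $S(\bar\ell+\tau\delta\ell)$, then $(d_\tau-\bar d)/\tau$ has no limit in the sense of distributions on $(0,T)\times\Omega$ as $\tau\searrow0$.*

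The complement of $\mathcal N$ is open and dense, so it contains directions in $C_c^\infty((0,T)\times\Omega)$.

*Proof.* Let $y_\tau=(d_\tau-\bar d)/\tau$, and define the bounded linear map $\mathcal G(y,l)=\beta(A^{-1}(\beta y+l)-y)$. By (2.2),

$$\dot y_\tau(t)=\mathcal F_\tau\big(t,\mathcal G(y_\tau(t),\delta\ell(t))\big),\qquad y_\tau(0)=0.$$

By (2.3), the family $y_\tau$ is bounded in $H^1(0,T;Y)$.

(1) Let $y$ solve the linear equation

$$\dot y=D(t)\,\mathcal G(y,\delta\ell),\qquad y(0)=0,\tag{4.8}$$

and put $\rho=\mathcal G(y,\delta\ell)$. Since $\mathcal F_\tau(t,\cdot)$ is $1$-Lipschitz,

$$\|\dot y_{\tau_i}-\dot y\|_Y\le C\|y_{\tau_i}-y\|_Y+\|\mathcal F_{\tau_i}(t,\rho(t))-D(t)\rho(t)\|_Y.$$

The last term tends to zero in $L^2(0,T)$, by Lemma 4.1 and dominated convergence. Gronwall's inequality gives $y_{\tau_i}\to y$ in $H^1(0,T;Y)$.

(2) Define the bounded linear operator

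$$\Lambda:L^2(0,T;L^2(\Omega))\to L^1((0,T)\times\Sigma),\qquad\Lambda\,\delta\ell=(\gamma_1y)|_{(0,T)\times\Sigma},$$

and let $\mathcal N=\ker\Lambda$. By Lemma 4.2, $\gamma_1\dot y_{\sigma_i}\to0$ in $L^1((0,T)\times\Sigma)$, and hence also $\gamma_1y_{\sigma_i}\to0$ there. If $y_\tau$ has a distributional limit as $\tau\searrow0$, this limit is $y$ by step (1). Then $y_{\sigma_i}\rightharpoonup y$ in $H^1(0,T;Y)$, and so $\delta\ell\in\mathcal N$.

(3) It remains to show that $\Lambda$ has infinite rank. Let $h\in\mathcal D_0$. By (4.3), there is $\rho_h\in L^\infty(0,T;Y^*)$ with $D(t)\rho_h(t)=h$. Choose $\phi_j\in C_c^\infty((0,T)\times\Omega)$ with $\phi_j\to th+\rho_h/\beta$ in $L^2(0,T;Y^*)$. Let $z_j$ solve

$$\dot z_j=D(t)\beta(\phi_j-z_j),\qquad z_j(0)=0.$$

Then $z_j\to th$ in $H^1(0,T;Y)$. Also, $z_j$ solves (4.8) for $\delta\ell_j=A\phi_j-\beta z_j\in L^2(0,T;L^2(\Omega))$. Hence the closure of the range of $\Lambda$ contains $t\,\gamma_1h|_\Sigma$. Here $\gamma_1h$ can be any element of $C_c^\infty(Q')$. Since $|\Sigma|>0$, the range is infinite-dimensional. ∎

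**Corollary 4.4** (elliptic obstacle problems). *Let Assumption* 2.1 *hold with $s>3/2$. There are $\omega\in C^\infty(\overline\Omega)$ and a closed subspace $\mathcal N_0\subset L^2(\Omega)$ of infinite codimension such that, for every $\rho\in L^2(\Omega)\setminus\mathcal N_0$, the quotient $(\mathcal F(\omega+\tau\rho)-\mathcal F(\omega))/\tau$ has no distributional limit as $\tau\searrow0$.*

*Proof.* Take $\omega=\bar\omega(0)$ and $\mathcal N_0=\{\rho\in L^2(\Omega):\gamma_1D(0)\rho=0\text{ a.e. in }\Sigma\}$. Lemmas 4.1 and 4.2 exclude a limit for $\rho\notin\mathcal N_0$. The codimension is infinite because $L^2(\Omega)$ is dense in $Y^*$ and $D(0)$ maps $Y^*$ onto $Y_0$. ∎

*Remark* 4.5. For $N=s=2$ and $\kappa=0$, we have $Y=H_0^2(\Omega)$ and $\mathcal V=\nu\Delta^2$. Corollary 4.4 then concerns a clamped Kirchhoff plate above a flat obstacle, under the smooth load $\omega-r$.

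## 5. Failure of strong stationarity.

Theorem 4.3 rules out the proof of Proposition 2.3 for $s>3/2$, but (2.4) might still be necessary for other reasons. To show that it is not, we find a linear relation that holds up to second order on the graph of $\mathcal F$.

The relation comes from inner variations. Comparing a solution with its translates is a classical tool, used for higher order VIs by Frehse [7]. Here it provides the adjoint variables. With $\chi$ from the proof of Lemma 3.2, set

$$\lambda_0=\partial_Nu,\qquad\xi_0=\mathcal V\lambda_0-\chi\,\partial_N(\chi\mu).\tag{5.1}$$

Then $\lambda_0\in C^\infty([0,T];Y)$. By (3.6), the singular parts in $\xi_0$ cancel, and

$$\xi_0=\partial_N(e-B\bar d)-\chi\,\partial_N(\chi\mu_1)\in C^\infty([0,T];H^1(\Omega)).$$

**Lemma 5.1.** *There is $C>0$ such that, for all $t\in[0,T]$ and $\rho\in L^2(\Omega)$,*

$$\big|\big(\xi_0(t),\mathcal F(\bar\omega(t)+\rho)-u(t)\big)-(\lambda_0(t),\rho)\big|\le C\|\rho\|_{L^2(\Omega)}^2.$$

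*Proof.* We suppress $t$. Let $v=\mathcal F(\bar\omega+\rho)$ and $z=v-u$, so that $\|z\|_Y\le C\|\rho\|_{L^2}$. The reaction belonging to $v$ is $\tilde\mu=\mu+\mathcal Vz-\rho$. For $\tau\in\mathbb R$ and $h\in Y$, put

$$(X_\tau h)(x)=\chi(x)\big[(\chi h)(x',x_N+\tau)-(\chi h)(x)\big].$$

Since $0\le\chi\le1$, we have $v+X_\tau v\in K$. By (2.1),

$$0\le\langle\tilde\mu,X_\tau v\rangle=\langle\mu,X_\tau u\rangle+\langle\mu,X_\tau z\rangle+\langle\mathcal Vz-\rho,X_\tau u\rangle+\langle\mathcal Vz-\rho,X_\tau z\rangle.\tag{5.2}$$

As $u\in H^{s+1}$ and $\chi=1$ near $\operatorname{supp}u$, we have $X_\tau u/\tau\to\lambda_0$ in $Y$ as $\tau\to0$. Also $\langle\mu,\lambda_0\rangle=0$, because $\nabla u$ vanishes wherever $u$ does. Since $s-1>1/2$, we have $\chi\mu\in H^{1-s}(\mathbb R^N)$, and so $\langle\mu,X_\tau z\rangle/\tau\to\langle\chi\mu,\partial_N(\chi z)\rangle$. The first three terms on the right of (5.2) therefore add up to

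$$\tau\big[(\xi_0,z)-(\lambda_0,\rho)\big]+o(\tau).\tag{5.3}$$

For the fourth term, let $y=\chi z$ and $y^\tau(x)=y(x',x_N+\tau)$. The term equals

$$\langle Py,y^\tau-y\rangle+\langle\chi Pz-P(\chi z),y^\tau-y\rangle-(\rho,\chi(y^\tau-y)).$$

By translation invariance, the first summand is $-\frac12\langle P(y^\tau-y),y^\tau-y\rangle\le0$. The mean value theorem and Peetre's inequality give

$$\langle k\rangle^{1-s}|\mathsf p(k)-\mathsf p(l)|\le C\langle k-l\rangle^{3s-1}\langle l\rangle^s.$$

Since $\hat\chi$ decays rapidly, Young's inequality yields $\|\chi Pz-P(\chi z)\|_{H^{1-s}}\le C\|z\|_Y$. Finally, $\|y^\tau-y\|_{H^{s-1}}\le C|\tau|\,\|z\|_Y$. The fourth term is thus at most $C|\tau|\,\|\rho\|_{L^2}^2$, with $C$ independent of $t$.

We insert this bound and (5.3) in (5.2), divide by $|\tau|$, and let $\tau\to0$ from both sides. ∎

We use the tracking objective from [1, sect. 4],

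$$J(d,\varphi,\ell)=\frac12\|\varphi-\varphi_d\|_{L^2(0,T;H^1(\Omega))}^2+\frac{\alpha_1}2\|d\|_{L^2(0,T;L^2(\Omega))}^2+\frac{\alpha_2}2\|\ell-\ell_d\|_{L^2(0,T;L^2(\Omega))}^2.\tag{5.4}$$

**Theorem 5.2** (a global minimizer that is not strongly stationary). *Let Assumption* 2.1 *hold with $s>3/2$, and let $\alpha_1,\alpha_2>0$. There are targets $\varphi_d,\ell_d\in C^\infty([0,T];H^1(\Omega))$ such that, for the objective* (5.4), *the smooth load $\bar\ell$ from Lemma* 3.2 *has the following properties.*

1. *It is the unique global minimizer of* (P). *More precisely, for all $\ell\in L^2(0,T;L^2(\Omega))$,*
$$J(S(\ell),\ell)\ge J(S(\bar\ell),\bar\ell)+\frac{\alpha_2}4\|\ell-\bar\ell\|_{L^2(0,T;L^2(\Omega))}^2.$$
2. *Equations* (2.4a), (2.4b), *and* (2.4d) *have a unique solution, and it violates* (2.4c) *at every $t<T$.*

*Proof.* For $\eta>0$, to be chosen below, put

$$\xi=\eta(T-t)\xi_0,\qquad\lambda=\eta(T-t)\lambda_0,\qquad w=\frac1\beta\big(-\dot\xi+\beta\lambda-\alpha_1\bar d\big).$$

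Then $w\in C^\infty([0,T];H^1(\Omega))$. Set $\ell_d=\bar\ell+w/\alpha_2$. Define $\varphi_d$ by requiring that $\bar\varphi-\varphi_d$ be the Riesz representative of $Aw-\beta\lambda$ in $H^1(\Omega)$. With these targets, (2.4a), (2.4b), and (2.4d) hold. Their solution is unique, since (2.4d) determines $w$, then (2.4b) determines $\lambda$, and then (2.4a) determines $\xi$.

(1) Let $\ell$ be arbitrary, and put $\tilde\ell=\ell-\bar\ell$, $(\tilde d,\tilde\varphi)=S(\ell)-S(\bar\ell)$, and $\rho=\beta(\tilde\varphi-\tilde d)$. Then

$$\partial_t\tilde d=\mathcal F(\bar\omega+\rho)-u,\qquad A\tilde\varphi=\beta\tilde d+\tilde\ell.$$

We test (2.4a), (2.4b), and (2.4d) with $\tilde d$, $\tilde\varphi$, and $\tilde\ell$, respectively. The terms containing $w$ cancel. Integration by parts, Lemma 5.1, and (2.3) give

$$J'(\bar d,\bar\varphi,\bar\ell)(\tilde d,\tilde\varphi,\tilde\ell)=\int_0^T(\xi,\partial_t\tilde d)-(\lambda,\rho)\,dt\ge-C_*\eta\,\|\tilde\ell\|_{L^2(0,T;L^2(\Omega))}^2,$$

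where $C_*$ is independent of $\eta$ and $\ell$. Since $J$ is quadratic,

$$J(S(\ell),\ell)-J(S(\bar\ell),\bar\ell)\ge\Big(\frac{\alpha_2}2-C_*\eta\Big)\|\tilde\ell\|_{L^2(0,T;L^2(\Omega))}^2.$$

The choice $\eta=\alpha_2/(4C_*)$ proves the first assertion.

(2) Take $h\in\mathcal D_0$ with $\gamma_1h\le0$ and $\gamma_1h\ne0$. By Lemma 3.3, $h\in\mathcal K(\bar\omega(t))$ for every $t$. Since $m>0$ on the open dense subset $O$ of $Q'$, (5.1) gives

$$\langle\xi(t)-\mathcal V\lambda(t),h\rangle=\eta(T-t)\int m\,\gamma_1h\,dx'<0\qquad\text{for }t<T.$$

Hence (2.4c) fails. ∎

**Discussion and comparison with earlier results.** Theorems 4.3 and 5.2 do not contradict [1, Thm. 2.11]. They show that its differentiability hypothesis is a real restriction for the damage dissipation. The constraint qualification [1, Assumption 2.6] holds for every $s$, because $H^1(\Omega)$ is dense in $Y^*$. The adjoint equations in Theorem 5.2 are solvable with the required regularity. What fails is the existence of $\mathcal F'$, and neither smoothness of the load nor strict complementarity restores it.

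Two separate effects are present. The first is the weight $W=m/\partial_N^2u$, a curvature term of the kind known from semi-infinite programming [3, 9]. It accounts for the failure of (2.4c). Indeed, Lemmas 4.1 and 5.1 show that the multipliers in Theorem 5.2 satisfy $\lambda(t)=D(t)\xi(t)$, whereas (2.4c) is the same relation with $W=0$. Theorem 5.2 therefore leaves room for optimality systems that include curvature.

The second effect is the alternation between the steps $\tau_i$ and $\sigma_i$. As in the finite-dimensional examples [10, 16], the constraint looks different on different scales. Because of this, no curvature correction can yield a directional derivative of $S$ at $\bar\ell$.

Both effects rely on the trace $\gamma_1$, which is bounded on $Y$ precisely when $s>3/2$. For $N=3$, they occur for every $s$ for which $Y$ embeds into $C(\overline\Omega)$. Our construction uses functions that vanish to infinite order, and we make no claim about analytic loads.

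## Appendix A. Layer potentials (section 3).

*Proof of Lemma* 3.1. Write $\mathcal X=C^\infty([0,T];H^{s+1}(\mathbb R^N)\cap C_b^2(\mathbb R^N))$.

(I) Let $m_*\in C_c^\infty(O)$. We construct $d_*\in\mathcal X$, supported in a fixed compact subset of $O\times(-L/2,L/2)$, such that

$$d_*(0)=0,\qquad|\dot d_*|\le Cx_N^2,\qquad P\dot d_*+Bd_*-(m_*)_\Gamma\in\mathcal E.\tag{A.1}$$

The symbol of $B$ is $\mathsf b(k)=\alpha\beta|k|^2/(\beta+\alpha|k|^2)$. Define

$$\mathsf y(t,k)=\frac{1-\theta(|k|)}{\mathsf p(k)}\int_0^t\exp\Big(-t'\frac{\mathsf b(k)}{\mathsf p(k)}\Big)\,dt'.$$

Then $\mathsf y(0,\cdot)=0$ and $\mathsf p\dot{\mathsf y}+\mathsf b\mathsf y=1-\theta(|k|)$. Moreover, for all $j$ and all multi-indices $\iota$,

$$|\partial_t^j\partial_k^\iota\mathsf y(t,k)|\le C_{j,\iota}\langle k\rangle^{-2s-|\iota|}.\tag{A.2}$$

Let $v(t)$ be the result of applying the multiplier $\mathsf y(t,\cdot)$ to $(m_*)_\Gamma$. Then $P\dot v+Bv-(m_*)_\Gamma\in\mathcal E$.

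The Fourier transform of $(m_*)_\Gamma$ is independent of $k_N$ and rapidly decreasing in $k'$. Since $s>3/2$, we have $\int_{\mathbb R}\langle k_N\rangle^{2-2s}\,dk_N<\infty$. By (A.2), it follows that

$$\langle k\rangle^2\partial_t^j\hat v\in L^1(\mathbb R^N),\qquad\langle k\rangle^{s+1}\partial_t^j\hat v\in L^2(\mathbb R^N),$$

uniformly in $t$. The same is true after multiplication by any polynomial in $k'$. Hence $v\in\mathcal X$, and $v(t,x',0)$ is smooth in $(t,x')$. Also, $v$ is even in $x_N$, so

$$|\dot v(t,x)-\dot v(t,x',0)|\le Cx_N^2.$$

Choose $\chi_*\in C_c^\infty(O\times(-L/2,L/2))$ equal to $1$ near $\operatorname{supp}m_*\times\{0\}$, and put

$$d_*(t,x)=\chi_*(x)\big(v(t,x)-v(t,x',0)\big).$$

Away from the origin, the kernel of a multiplier satisfying (A.2) is smooth and rapidly decreasing with all its derivatives [17, Chap. VI, sect. 4]. Thus $(1-\chi_*)v\in\mathcal E$, and consequently $d_*-v\in\mathcal E$. Since $P$ and $B$ map $\mathcal E$ into itself, (A.1) follows.

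(II) Choose nonnegative functions $m^j\in C_c^\infty(O)$, $j\ge1$, whose positivity sets cover $O$. Let $d^j$ be the corresponding functions from step (I), and let $e^j\in\mathcal E$ be the remainders in (A.1). The function $a$ has a positive minimum on each compact subset of $O$. We can therefore choose $\eta_j>0$ so small that

$$\eta_jm^j\le2^{-j}\exp\big(-(2/a)^{n+2}\big)\ \text{ in }O,\qquad\eta_j|\dot d^j|\le2^{-j-1}ax_N^2.$$

After decreasing the $\eta_j$ further, the series $\sum\eta_jm^j$, $\sum\eta_jd^j$, and $\sum\eta_je^j$ converge in the Fréchet spaces $C^\infty(\mathbb R^{N-1})$, $\mathcal X$, and $\mathcal E$, respectively. The sums $m=\sum\eta_jm^j$ and $d_1=\sum\eta_jd^j$ have the asserted properties. The last inequality in item 1 of the lemma follows from $0<a\le1$ and $e^{-1/a}\le a$. ∎
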